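# Fast Metric Updates for Online Adaptive Mahalanobis Distance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Reddy and Song introduced the problem of estimating Mahalanobis distances $\|U(x-y)\|_2$ among $n$ points in $\mathbb R^d$ while the rows of $U\in\mathbb R^{k\times d}$ change. In their data structure, and in the standard alternatives, every row update reads all $nd$ coordinates of the data. We ask whether this is necessary, and show that it is not in two basic settings.

If the metric has bounded condition number, an arbitrary row update takes $\tilde O(n+d)$ amortized time, even against an adversary who sees the whole memory. If rows are only inserted or only deleted, no conditioning is needed, and preprocessing and all updates together take time $\tilde O((n+k)d)$, which is nearly linear in the input. Insertions may be adaptive, while deletions must be fixed in advance. In both settings any pairwise distance is returned to within $1\pm\epsilon$ in polylogarithmic time. Without either hypothesis, the problem contains online Boolean matrix-vector multiplication.

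## 1 Introduction

A Mahalanobis metric assigns to two points $x,y\in\mathbb R^d$ the distance $\|x-y\|_A=\|U(x-y)\|_2$, where $A=U^\top U$. When the metric is learned online, it changes by a low-rank term after each training example [DKJSD07, JKDG08], while the data set stays largely the same. Qin, Reddy and Song [QRS23] formalized the resulting data structure problem. We recall its distance operations, and do not treat their sampling operation.

**Definition 1 (Mahalanobis distance maintenance [QRS23]).** The task is to support:

- **Initialize**$(U\in\mathbb R^{k\times d},\{x_1,\dots,x_n\}\subset\mathbb R^d,\epsilon,\delta)$.
- **UpdateU**$(u,a)$: add $u^\top$ to row $a$ of $U$.
- **UpdateX**$(z,i)$: replace $x_i$ by $z$.
- **QueryPair**$(i,j)$: return $(1\pm\epsilon)\|x_i-x_j\|_A$.
- **QueryAll**$(q)$: return $(1\pm\epsilon)\|q-x_i\|_A$ for every $i\in[n]$.

UpdateU is what separates this problem from Euclidean distance estimation. For constant $\epsilon$ it takes time $\tilde O(nd^2)$ in [QRS23]. Computing repeated products only once lowers this to $\tilde O(nd)$, the cost of the inner products $\langle u,x_i\rangle$ needed to update any sketch of the vectors $Ux_i$ exactly. The update cannot simply be ignored, since one row can double every distance. This leads to our question.

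> *Does an update of the metric have to read the data set?*

We give two data structures in which it does not. The table takes $\epsilon$ constant and omits logarithmic factors.

| | Hypothesis | UpdateU | QueryPair | QueryAll |
|---|---|---|---|---|
| [QRS23] | none | $nd^2$ | $1$ | $nkd$ |
| [QRS23], products reused | none | $nd$ | $1$ | $n+kd$ |
| Theorem 6 | bounded condition number | $n+d$ amortized | $1$ | $n+kd$ |
| Theorem 10 | only insertions or only deletions | $(n+k)d$ for all updates together | $1$ | $n+d$ |

Theorem 6 supports all five operations against an adaptive adversary. For $n\ge kd$, an update followed by QueryAll takes about as long as writing down the answer. Theorem 10 has static points. It improves the total time for $k$ updates from $\tilde O(nkd)$ to the size of the input, up to logarithmic factors. Theorem 15 shows what removing both hypotheses would entail.

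**Roadmap.** Section 2 reviews earlier work and Section 3 collects standard tools. Section 4 explains the ideas. Section 5 treats well-conditioned metrics, Section 6 monotone metrics, and Section 7 unrestricted ones. Section 8 concludes.

## 2 Related Work

**Sketching.** Moretti, Pellizzoni and Silvestri [MPS22] compress vectors for weighted Euclidean distances whose weights arrive later. Gosset and Smolin [GS18] do so for general quadratic forms, and we borrow their use of a product of two independent estimates. These works concern sketch size rather than update time. The coordinate sampling in Lemma 5 is that of Clarkson, Hazan and Woodruff [CHW12].

### 2.1 Approximate Adaptive Distance Estimation

Adaptive queries under a fixed metric are studied in [CN20, CN22, CSW+23]. We use [CN22] as a subroutine. Expanding a query around a nearest data point is an idea from terminal embeddings [NN19].

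### 2.2 Matrix-Vector Maintenance

The closest algorithmic work is that of Carmon, Jambulapati, Jin and Sidford [CJJS24]. They maintain the inner products of $n$ unit vectors with a moving vector to error $\eta$. The total time is $\tilde O(nd+n(S/\eta)^2)$, where $S$ is the length of a path fixed in advance. Applied to the rows of a sketch of a well-conditioned $U$, with a restart every $\sqrt d$ updates, this bound amounts to $\tilde O(n\sqrt d)$ per update. Theorem 6 also works at many scales, in the style of Bentley and Saxe [BS80], but it removes the factor $\sqrt d$ and the need for a fixed sequence.

Locating large inner products with a sketch, and hiding the sketch by rejection sampling, are known techniques [BLSS20, BLL+21, CJJS24]. Lemma 12 is an instance of them.

### 2.3 Dynamic Embeddings

Dynamic embeddings with larger distortion are known for graphs under edge weight increases [BHKOS24] and for Euclidean sets under point updates [GJK+25]. In our setting one update moves every point, and we cannot afford to compute the new positions. Jiang, Peng and Weinstein [JPW23] separate insertion-only from fully dynamic row updates for least-squares regression. Our clusterings use two classical devices: exponentially distributed cuts [Bar96] and minima of a random order over balls [Coh97].

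## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Arithmetic on reals and sampling from standard distributions take unit time. There are at most $T$ operations.

Let $L=\lceil C\log(2ndkTM\kappa/(\epsilon\delta))\rceil$ for a large constant $C$. Here $\kappa$ is the condition number in Section 5, $M$ is the bound on the entries in Section 6, and each equals $1$ elsewhere. The notation $\tilde O$ hides powers of $L$.

*With high probability* means with probability $1-\exp(-\Omega(L))$. We use polynomially many such events and analyze the execution up to the first failure. By a union bound, there is no failure with probability at least $1-\delta$.

### 3.2 Background

**Lemma 2 ([JL84]).** Let $\Pi$ have $m=\Theta(\alpha^{-2}L)$ rows and independent $\mathcal N(0,1/m)$ entries. For each fixed $v$, with high probability $\|\Pi v\|^2=(1\pm\alpha)\|v\|^2$.

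**Lemma 3 (Median of means).** From $O(\eta^{-2}L)$ independent copies of a random variable $Y$, one can compute $\mathbb EY\pm\eta\sqrt{\operatorname{Var}Y}$ with high probability, in linear time.

**Lemma 4 ([CN22], Theorem 1.4).** There is a data structure for $n$ points in $\mathbb R^d$ with construction time $\tilde O(nd)$ and insertion time $\tilde O(d)$. Given $q$, it returns $(1\pm\frac13)\|q-x\|$ for all stored $x$, with high probability, in time $\tilde O(n+d)$. Queries may depend on earlier answers and on the instantiation of the structure.

For $w\neq0$, draw $c_1,\dots,c_r\in[d]$ independently with $\Pr[c_h=c]=w_c^2/\|w\|^2$. Define
$$\mathsf{sp}_r(w)=\frac1r\sum_{h=1}^r\frac{\|w\|^2}{w_{c_h}}\mathbf 1_{c_h},$$
where $\mathbf 1_c$ is the $c$-th basis vector, and put $\mathsf{sp}_r(0)=0$. This vector has at most $r$ nonzero entries. After $O(d)$ preprocessing of $w$, it is drawn in time $\tilde O(r)$.

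**Lemma 5.** For every $z$, the variable $\langle\mathsf{sp}_r(w),z\rangle$ has mean $\langle w,z\rangle$ and variance at most $\|w\|^2\|z\|^2/r$.

*Proof.* For $r=1$ the mean is $\sum_cw_cz_c$ and the second moment is $\|w\|^2\sum_{c:w_c\ne0}z_c^2$. Averaging divides the variance by $r$. ∎

## 4 Technique Overview

**Well-conditioned metrics.** A run of $b$ updates changes $\|z\|_A^2$ by $\|V^+z\|^2-\|V^-z\|^2$, where $V^+$ and $V^-$ hold the new and old contents of the affected rows. The path followed by $U$ may have length of order $b\|U\|$, but these two matrices have Frobenius norm only $O(\sqrt b\,\|U\|)$. As a result, $\tilde O(b)$ coordinates of each point suffice to account for the whole run.

We split time into dyadic runs, so each point is read $\tilde O(1)$ times per update. A run is sketched only after it has ended, which protects it from the adversary. The sketch is linear in the points, so the error scales with $\|x_i-x_j\|$, however close the two points are.

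**Monotone metrics.** Call a pair of points a link. Suppose that a link always has length $\tilde O(R)$. If the metric is monotone, the sum of $\langle u,x_i-x_j\rangle^2$ over the updates telescopes to $\tilde O(R^2)$. So the sketch of the link stays within $\epsilon R$ of the truth if it is recomputed $\tilde O(\epsilon^{-2})$ times.

We cannot track all $n^2$ pairs. Instead we keep $\tilde O(n)$ links, such that any two points are joined by a short path of links at their own scale. The difficulty is that the right links change as the points move, and we see the motion only through the links we already have. We show that $\tilde O(n)$ links suffice over the entire history. When distances grow we split clusters. When they shrink we use the links at scale $2R$ to discover close pairs at scale $R$.

## 5 Maintenance of Well-Conditioned Metrics

**Theorem 6 (Well-conditioned metrics).** Suppose that $\lambda I\preceq A\preceq\kappa\lambda I$ at all times, for some $\lambda>0$ and a known $\kappa$. Let $\gamma=\kappa^2/\epsilon^2$. There is a data structure (Algorithm 1) with the following procedures:

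- **Initialize** takes time $\tilde O(\gamma(n+k)d)$.
- **UpdateU** takes amortized time $\tilde O(\gamma(n+d))$.
- **UpdateX** takes amortized time $\tilde O(\gamma(n+d)+kd)$.
- **QueryPair** takes time $\tilde O(\gamma)$.
- **QueryAll** takes time $\tilde O(\gamma n+kd)$.

All answers are correct with probability at least $1-\delta$, even if each operation depends on all earlier random choices.

The hypothesis implies $k\ge d$. Put $\Lambda=\kappa\lambda$ and $\eta=\epsilon/(21\kappa L)$, and let $K\in[k,2k)$ be a power of two. We work in epochs of $K$ updates, counting both kinds. During an epoch we keep all overwritten rows and points. All points of the epoch are also stored in the structure of Lemma 4.

A *block* is built for a matrix $V\in\mathbb R^{b\times d}$ with $b\le k$ and $\|V\|^2\le\Lambda$. The $n$ points that are current when it is built are *old* for the block. Later points are *new*, and there are at most $K$ of them.

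**Lemma 7 (Labels).** In time $\tilde O(\eta^{-2}(bd+n\min\{b,d\}))$ we can give each old point a label of $\tilde O(\eta^{-2})$ numbers with the following property. With high probability, for all old $x,x'$, their labels yield
$$\|V(x-x')\|^2\pm\eta\Lambda\|x-x'\|^2$$
in time $\tilde O(\eta^{-2})$.

*Proof.* Let $r=\min\{b,d\}$, so that $\|V\|_F^2\le r\Lambda$. Draw $g\sim\mathcal N(0,I_b)$ and put $w=V^\top g$. Draw two independent copies $a,a'$ of $\mathsf{sp}_r(w)$. Store $\langle a,x\rangle$ and $\langle a',x\rangle$ for each old $x$. This takes time $\tilde O(bd+nr)$.

For $z=x-x'$, the stored numbers determine $Y=\langle a,z\rangle\langle a',z\rangle$. By Lemma 5,
$$\mathbb EY=\mathbb E\langle w,z\rangle^2=\|Vz\|^2,\qquad \mathbb E[Y^2\mid w]\le\Big(\langle w,z\rangle^2+\frac{\|z\|^2}{r}\sum_cw_c^2\Big)^2.$$
Each of $\langle w,z\rangle,w_1,\dots,w_d$ is a centered Gaussian, and a centered Gaussian $G$ satisfies $(\mathbb EG^4)^{1/2}=\sqrt3\,\mathbb EG^2$. Minkowski's inequality therefore gives
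$$(\mathbb EY^2)^{1/2}\le\sqrt3\,\|Vz\|^2+\sqrt3\,\|V\|_F^2\|z\|^2/r\le2\sqrt3\,\Lambda\|z\|^2.$$
Repeat the construction $O(\eta^{-2}L)$ times, apply Lemma 3, and take a union bound over pairs. ∎

**Lemma 8 (Block query).** Suppose that $V^\top Vx$ is stored for each new point $x$. Given any $q$, in time $\tilde O(\eta^{-2}n+kd)$ we can compute
$$\|V(q-x)\|^2\pm21\eta\Lambda\|q-x\|^2$$
for all old and new $x$, with high probability. The point $q$ may depend on the labels.

*Proof.* For a new $x$, the exact value is $\langle q-x,V^\top Vq-V^\top Vx\rangle$. These values cost $O(kd)$ in total.

By Lemma 4 we find an old point $p$ with $\|q-p\|\le2\|q-x\|$ for every old $x$. Then also $\|p-x\|\le3\|q-x\|$. Compute $w=V^\top V(q-p)$, which has norm at most $\Lambda\|q-p\|$. We have
$$\|V(q-x)\|^2=\|V(q-p)\|^2+2\langle w,p-x\rangle+\|V(p-x)\|^2.$$
We compute the first term exactly. The labels give the third with error at most $9\eta\Lambda\|q-x\|^2$.

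For the second term, draw $O(\eta^{-2}L)$ fresh copies of $\mathsf{sp}_1(w)$. By Lemmas 3 and 5 they give it in time $\tilde O(\eta^{-2})$ per point, with error at most
$$2\eta\|w\|\|p-x\|\le12\eta\Lambda\|q-x\|^2.\qquad∎$$

Let $U_t$ be the matrix after $t$ updates of the epoch. For an interval $I=(s,s']$, let $V_I^+$ and $V_I^-$ be the submatrices of $U_{s'}$ and $U_s$ formed by the rows updated during $I$. Blocks with no rows are omitted.

**Algorithm 1.** Maintenance of a well-conditioned metric.

```
procedure Initialize
    t ← 0; build the structure of Lemma 4 and a block for U_0

procedure Tick
    t ← t + 1
    if t = K then Initialize with the current matrix and points
    else
        b ← largest power of two dividing t;  I ← (t − b, t]
        discard the blocks of all intervals inside I
        build blocks for V_I^+ and V_I^−                       ▷ Lemma 7

procedure UpdateU(u, a)
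    add u to row a;  Tick

procedure UpdateX(z, i)
    for each block V: query it at z                            ▷ Lemma 8
        store the answers as the table of z; store VᵀVz
    insert z into the structure of Lemma 4;  x_i ← z;  Tick

procedure QueryPair(i, j)
    for each block: use the labels if both points are old,
        and the table of the later point otherwise
    combine the values by (1) and return the square root

procedure QueryAll(q)
    query each block at q                                      ▷ Lemma 8
    combine the values by (1) and return the square roots
```

*Proof of Theorem 6.*

**Proof of Correctness.** At time $t$, the intervals that have blocks partition $(0,t]$ according to the binary expansion of $t$. By telescoping,
$$\|U_tz\|^2=\|U_0z\|^2+\sum_I\big(\|V_I^+z\|^2-\|V_I^-z\|^2\big).\tag{1}$$
There are at most $2\log_2K+1\le L$ blocks. Each matrix is a row submatrix of some $U_s$, so its squared norm is at most $\Lambda$.

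The randomness of Lemma 7 is drawn after the matrix and the old points are fixed, and its guarantee covers all old pairs. The randomness of Lemma 8 is drawn after $q$ is fixed. Both lemmas thus apply conditionally on the whole past. The total error in (1) is at most
$$21L\eta\Lambda\|z\|^2=\epsilon\lambda\|z\|^2\le\epsilon\|z\|_A^2.$$

**Proof of Running Time.** The bound for Initialize follows from Lemmas 4 and 7. Spread over $K\ge k\ge d$ updates, it is $\tilde O(\gamma(n+d))$ per update.

The blocks of an interval of length $b$ cost $\tilde O(\gamma b(n+d))$. The first $t$ updates create at most $t/b$ such intervals, and there are at most $L$ values of $b$. Hence Tick takes amortized time $\tilde O(\gamma(n+d))$. The remaining bounds follow by applying Lemmas 7 and 8 to at most $L$ blocks. ∎

**Remark (Local conditioning suffices).** Suppose only that the matrices are positive definite and that $A_s\preceq\kappa A_t$ whenever $|s-t|\le d^2$. Every $d^2$ updates, factor $A=F^\top F$ with $F$ square, replace each $x$ by $Fx$ and $U$ by $UF^{-1}$, and restart. The change of basis costs $O((n+k)d^2)$, plus $O(d^2)$ per incoming vector. Until the next restart the condition number is at most $\kappa^2$. So UpdateU takes amortized time $\tilde O(\kappa^4\epsilon^{-2}(n+k)+d^2)$, however ill-conditioned $A$ becomes.

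## 6 Maintenance of Monotone Metrics

**Definition 9.** A sequence of updates is *growing* if each one replaces a zero row by a nonzero row. It is *shrinking* if each one replaces a nonzero row by zero.

Such a sequence has at most $k$ updates. In this section the points are static, and all entries of the matrices, points and queries are integers of absolute value at most $M$.

**Theorem 10 (Monotone metrics).** For growing sequences, and likewise for shrinking sequences, there is a data structure such that, with probability at least $1-\delta$, all answers are correct and:

- **Initialize** and all calls to **UpdateU** take total time $\tilde O(\epsilon^{-4}nd+\epsilon^{-2}kd)$.
- **QueryPair** takes time $\tilde O(\epsilon^{-2})$.
- **QueryAll** takes time $\tilde O(\epsilon^{-2}(n+d))$.

Calls to QueryPair and growing updates may depend on earlier answers. Shrinking updates and the points given to QueryAll are fixed in advance.

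Let $u_t$ be the $t$-th update vector and $U_t$ the resulting matrix. Write $\|z\|_t=\|U_tz\|$. Monotonicity gives
$$\big|\,\|z\|_t^2-\|z\|_s^2\,\big|=\sum_{s<\tau\le t}\langle u_\tau,z\rangle^2\qquad(s\le t).\tag{2}$$
Every distance is either $0$ or in $[1,\Phi]$, where $\Phi=2M^2d\sqrt k$. The *scales* are $R=1,2,4,\dots$, up to the first power of two that is at least $\Phi$. A *link* is a triple $e=(i,j,R)$. We put $z_e=x_i-x_j$ and call $\|z_e\|_t$ its length.

### 6.1 Tracking Links

A *tracker* of accuracy $\alpha\le0.1$ has a matrix $\Pi$ as in Lemma 2. It maintains $W_t=\Pi U_t$ in time $\tilde O(\alpha^{-2}d)$ per update.

**Lemma 11 (Sketch).** With high probability, for all $s\le t$ and all $z$ of the form $x_i-x_j$ or $q-x_i$ with $q$ a query point,
$$\|W_tz\|=(1\pm\alpha)\|z\|_t,\qquad\|(W_t-W_s)z\|^2\le2\sum_{s<\tau\le t}\langle u_\tau,z\rangle^2.$$

*Proof.* For a sequence fixed in advance, apply Lemma 2 to $U_tz$ and $(U_t-U_s)z$.

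For an adaptive growing sequence, fix $z$ and regard the nonzero rows of $U_0$ as inserted before time $0$. Column $a$ of $\Pi$ has no effect until row $a$ receives its vector $u$, so we may draw it then. Let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,I_m/m)$ vectors, and let $c=\langle u,z\rangle\in\mathbb Z$. If $c\neq0$, define the column as $1/c$ times the sum of the next $c^2$ unused vectors $\xi_h$. If $c=0$, draw it independently.

Given the past, the column has the correct distribution. Moreover $W_tz=\sum_{h\le\|z\|_t^2}\xi_h$. By Lemma 2, with high probability $\|\sum_{h\in J}\xi_h\|^2=(1\pm\alpha)|J|$ for all of the at most $\Phi^4$ intervals $J\subseteq[\Phi^2]$. Together with (2), this gives both claims for $z$. Take a union bound over $z$. ∎

For a link $e$ of scale $R$, put $\rho_e=\alpha R/L$. The *load* of update $t$ is
$$\ell_t=\sum_e\min\{1,\langle u_t,z_e\rangle^2/\rho_e^2\},$$
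summed over the links that exist when the update arrives.

**Lemma 12 (Tracker).** Suppose that at most $N=\tilde O(n)$ links are created. With high probability, the tracker can maintain vectors $y_e$ with $\|y_e-W_tz_e\|\le\rho_e$ at the following costs.

- Initialization takes time $\tilde O(\alpha^{-2}(N+k)d)$.
- Creating or destroying a link takes time $\tilde O(\alpha^{-2}d)$.
- Update $t$ takes time $\tilde O(\alpha^{-2}d(1+\ell_t))$. It changes and reports $\tilde O(1+\ell_t)$ of the vectors.

The choice of links may depend on the matrices $W_t$ and the vectors $y_e$.

*Proof.* To *refresh* $e$ is to set $y_e=W_tz_e$. A new link starts with this value. Put $a_e=\sqrt{2L}\,z_e/\rho_e$ and $\mu_{e,t}=\langle u_t,a_e\rangle^2$. In the *ideal execution*, update $t$ refreshes each link independently with probability $1-\exp(-\mu_{e,t})$.

**Proof of Correctness.** Fix a link $e$ and a time $s$ at which it exists. In the ideal execution,
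$$\mathbf 1\{e\text{ is not refreshed in }(s,t]\}\cdot\exp\Big(\sum_{s<\tau\le t}\mu_{e,\tau}\Big)$$
is a nonnegative martingale in $t$ with mean $1$. With high probability it stays below $\exp(L)$, for all $e$ and $s$. Thus the sum of $\langle u_\tau,z_e\rangle^2$ since $y_e$ was last set is at most $\rho_e^2/2$. Lemma 11 gives the error bound.

**Proof of Running Time.** We must sample the refreshed set without visiting every link. Place the links at the leaves of a balanced binary tree with $N$ leaves. Its depth is at most $L$. Give each leaf a column $\sigma_e$ of a secret Gaussian matrix, as in Lemma 2 with accuracy $\theta=1/(10L)$. Node $v$ stores $B_v=\sum_{e\text{ below }v}\sigma_ea_e^\top$. Creating or destroying a link changes one root path.

Fix an update $u$ and drop the index $t$. Put $\mu_v=\sum_{e\text{ below }v}\mu_e$ and $\tilde\mu_v=\|B_vu\|^2$. The latter takes time $\tilde O(d)$ to evaluate. Assume for now that $\tilde\mu_v=(1\pm\theta)\mu_v$ for all $v$. Explore the tree from the root as follows.

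1. At a leaf, compute $\mu_e$ and flip the ideal coin.
2. At an internal node with $\tilde\mu_v\ge1$, explore both children.
3. At an internal node with $\tilde\mu_v<1$, start a Poisson number of random walks, with mean $2\tilde\mu_v$. Each walk repeatedly moves to a child with probability proportional to $\tilde\mu$. If it reaches $e$ along a path of probability $\pi_e$, accept it with probability $\mu_e/(2\tilde\mu_v\pi_e)$. Refresh each link accepted at least once.

The acceptance probability is at most $1$, because $\pi_e\ge(1-2\theta)^L\mu_e/\mu_v\ge0.8\,\mu_e/\mu_v$ and $\tilde\mu_v\ge0.9\mu_v$. By Poisson thinning, the numbers of acceptances are independent Poisson variables with means $\mu_e$. So the refreshed set has exactly the ideal distribution.

A node in case 2 has $\sum_{e\text{ below }v}\min\{1,\mu_e\}\ge0.9$. Each level therefore has $O(L\ell_t)$ such nodes. Each node in case 3 starts $O(L)$ walks with high probability. This gives the stated costs.

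It remains to remove the assumption. As long as it holds, the refreshed set has the ideal distribution whatever the secret matrix is. Hence we can couple the real execution with an ideal one that is independent of the secret matrix, so that the two agree until the assumption first fails. Along the ideal execution it always holds with high probability, by Lemma 2. ∎

We register each link with two independent trackers. The *coarse* one has $\alpha=0.1$ and dimension $m_0=O(L)$, and it guides the choice of links. The *fine* one has $\alpha=\epsilon/21$ and answers queries.

Let $y$ be the signed sum of the stored vectors along a path of at most $L$ links of scale $R$ from $i$ to $j$. Put $z=x_i-x_j$. Then
$$\|y-W_tz\|\le\alpha R.\tag{3}$$
For the coarse tracker this gives
$$0.9\|z\|_t-0.1R\le\|y\|\le1.1\|z\|_t+0.1R.\tag{4}$$

We choose the links so that, with high probability, the following hold for some $\Gamma=\tilde O(1)$.

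- **(P1)** Only $\tilde O(n)$ links are ever created. The time spent outside the trackers is $\tilde O(n+F)$, where $F$ is the number of coarse refreshes.
- **(P2)** After initialization and after each update is processed, every link of scale $R$ has length at most $\Gamma R$.
- **(P3)** Given $i,j,R$, a search taking time $\tilde O(1)$ either fails or returns a path of at most $L$ links of scale $R$ from $i$ to $j$. It succeeds whenever $\|x_i-x_j\|_t\le R$.

### 6.2 Growing Metrics

**Lemma 13.** Properties (P1)–(P3) can be maintained for an adaptive growing sequence.

*Proof.* Fix a scale $R$ and put $\Delta=12L^2R$. We keep $L$ partitions of $[n]$ into clusters, each with its own random choices. Each starts as a single cluster.

**Clusters.** When a cluster is created, its members become the leaves of a balanced binary tree. Members may later leave, but none join. The *representative* of a node is its leftmost remaining leaf. Each node with two nonempty children holds a link between their representatives. Any two members are then joined by a path of at most $2\lceil\log_2n\rceil\le L$ links. Removing a member changes only links on its root path.

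The *position* of a member is the coarse path sum from it to the representative of the root. The difference of two positions is a path sum, so it obeys (4). Each node stores its number of members. It also stores the coordinatewise maximum and minimum of their positions, relative to its own representative.

A refresh or a removal changes these values on one root path. We can thus read the range of each coordinate, or sample a uniform member with its position, in time $\tilde O(1)$. We can also list the members beyond a given threshold in time $\tilde O(1)$ each.

**Cuts.** At initialization and after each update, repeat the following while some cluster has a coordinate whose range is longer than $2\Delta$. Only clusters that have changed need to be inspected.

1. The members within $\Delta$ of the two ends of the range form disjoint sets. Sample $L$ uniform members, and choose an end whose set receives at most half of the samples.
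2. Draw $X$ from the exponential distribution with mean $\Delta/L$.
3. List the members within $X$ of the chosen end, and move them to a new cluster.

By Hoeffding's inequality, with high probability the chosen set in step 1 contains at most $2/3$ of the cluster. Also $X\le\Delta$ with high probability. So each point moves at most $\log_{3/2}n\le L$ times. Every cut moves at least one point, and costs $\tilde O(1)$ time and links per point moved. This proves (P1).

When the loop ends, positions in a cluster differ by at most $2\Delta\sqrt{m_0}$. By (4), this proves (P2).

For (P3), we look for a partition in which $i$ and $j$ share a cluster. Say that a cut *involves* this pair if, at that moment, they share the cluster being cut, their distance is at most $R$, and at least one of them moves.

Their distances from the chosen end are some $a\le a'$, and $a'-a\le1.2R$ by (4). Given the past and the event $X\ge a$, the cut separates them with probability
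$$\Pr[X<a'\mid X\ge a]\le\frac{1.2RL}{\Delta}=\frac1{10L}.$$
If it does not separate them, their cluster shrinks by a factor of at least $3/2$. Hence at most $L$ cuts involve the pair in each partition, and at most $L^2$ in all. The probability that at least $L$ of these cuts separate the pair is at most
$$\binom{L^2}{L}(10L)^{-L}\le3^{-L}.$$
If $\|x_i-x_j\|_t\le R$, then the distance was at most $R$ at all earlier times. So with high probability the pair is still together in some partition. Every probability above was conditioned on the past, so the argument allows adaptive updates. ∎

### 6.3 Shrinking Metrics

**Lemma 14.** Properties (P1)–(P3) can be maintained for a shrinking sequence fixed in advance.

*Proof.* For each scale $R$ we keep an auxiliary graph $G_R$ on $[n]$, which only gains edges. Its edges are not tracked. Each point also has a growing set $C_R(i)$ of *centers*, with a link $(i,c,R)$ for each $c\in C_R(i)$. We allow $c=i$. We maintain three invariants.

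- **(a)** The endpoints of each edge of $G_R$ are at distance at most $4m_0R$.
- **(b)** Points at distance at most $R$ are within $L$ hops in $G_R$.
- **(c)** Points within $L$ hops in $G_R$ have a common center at scale $R$.

Invariants (b) and (c) give the paths in (P3). At initialization, and after the refreshes of each update, we process the scales from largest to smallest. At the largest scale $G_R$ is a star, which satisfies (a) and (b).

**From centers at scale $2R$ to $G_R$.** Fix $L$ independent, uniformly shifted grids in $\mathbb R^{m_0}$, with side $3\sqrt{m_0}R$. For each grid and each $c\in C_{2R}(i)$, put $i$ in a *bucket*. The bucket is indexed by the grid, by $c$, and by the cell containing the coarse vector of the link $(i,c,2R)$.

Keep the members of each bucket at the nodes of a heap-shaped binary tree. An insertion uses the next free node, and a deletion moves the last member into the hole. Whenever two members become parent and child, add that edge to $G_R$. Each operation adds at most three edges. When vectors have changed, perform all deletions and then all insertions, each in lexicographic order.

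The endpoints of a new edge share a bucket at the current or the previous time. Their vectors then differ by at most $3m_0R$. By (4) at scale $2R$, their distance is at most $(3m_0R+0.2R)/0.9\le4m_0R$. Distances only shrink, so (a) holds from then on.

Now let $\|x_i-x_j\|_t\le R$. By (b) and (c) at scale $2R$, the points have a common center. By (4), their vectors for it differ by at most $1.3R$ in $\ell_2$, and so by at most $1.3\sqrt{m_0}R$ in $\ell_1$. A random grid separates them with probability less than $1/2$. With high probability they share a bucket, and are then within $2\log_2n\le L$ hops. This proves (b).

**From $G_R$ to centers at scale $R$.** Fix $L$ independent uniformly random orders of $[n]$. Let $B(i,h)$ be the set of vertices within $h$ hops of $i$. For each order and each $0\le h\le L^2$, let $c_h(i)$ be the first vertex of $B(i,h)$. The set $C_R(i)$ consists of all values that these minima have ever taken. By (a), property (P2) holds with $\Gamma=4m_0L^2$.

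Let $j\in B(i,L)$. The sizes of $B(i,0),B(i,2L),B(i,4L),\dots$ can double at most $\log_2n$ times. Hence some $h\in[L,L^2]$ satisfies $|B(i,h+L)|\le2|B(i,h-L)|$.

Both $B(i,h)$ and $B(j,h)$ contain $B(i,h-L)$ and lie inside $B(i,h+L)$. With probability at least $1/2$, the first vertex of $B(i,h+L)$ lies in $B(i,h-L)$, and then $c_h(i)=c_h(j)$. With high probability this happens for one of the $L$ orders. This proves (c).

**Independence.** Consider the ideal execution of Lemma 12. The updates are fixed. So the links and coarse vectors at scales at least $2R$ depend only on the coarse $\Pi$ and on the coins, grids and orders of those scales. They are therefore independent of the grids of scale $R$. Likewise, the entire history of $G_R$ is independent of the orders of scale $R$. This justifies both probability estimates above.

**Cost.** The set $B(i,h)$ grows independently of the order. The number of changes of $c_h(i)$ is therefore at most the number of left-to-right minima of a random permutation of $[n]$. That number is a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1n$, so it is $O(L)$ with high probability.

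Thus $|C_R(i)|=O(L^4)$, and a common center can be found in time $\tilde O(1)$. This bound does not depend on the number of edges of $G_R$, so nothing accumulates from one scale to the next.

Each creation or coarse refresh of a link causes $\tilde O(1)$ bucket operations. The graphs therefore receive $\tilde O(n+F)$ edges in total. We maintain the minima through the recurrence
$$c_h(i)=\text{the first of }\{c_{h-1}(j):j\in B(i,1)\}.$$
After an edge insertion we propagate changes in increasing order of $h$. An edge is examined $\tilde O(1)$ times when it is inserted, and once for each later change at an endpoint. This is $\tilde O(1)$ work per edge, which proves (P1). ∎

### 6.4 Proof of Theorem 10

**Proof of Running Time.** Consider a link $e$ of scale $R$ and the updates that arrive during its life. The last of them contributes at most $1$ to the load. By (2) and (P2), the sum of $\langle u_t,z_e\rangle^2$ over the others is at most $\Gamma^2R^2$. So the link contributes at most $1+\Gamma^2L^2/\alpha^2$ in total.

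By (P1), $\sum_t\ell_t=\tilde O(\alpha^{-2}n)$. Lemma 12 now gives $F=\tilde O(n+k)$ and total time $\tilde O(\epsilon^{-4}nd+\epsilon^{-2}kd)$.

**QueryPair.** From now on we use the fine tracker, so $\alpha=\epsilon/21<0.05$. Let $z=x_i-x_j$. Take the smallest scale $R$ at which the search in (P3) succeeds, and let $y(i,j)$ be the path sum. Replace it by $0$ if its norm is less than $1/2$.

If $\|z\|_t\ge1$, then $R\le2\|z\|_t$. By (3) the sum has norm at least $1-3\alpha$, so it is kept. If $\|z\|_t=0$, then $R=1$ and the sum has norm at most $\alpha$, so it is replaced. In both cases
$$\|y(i,j)-W_tz\|\le2\alpha\|z\|_t.\tag{5}$$
We return $\|y(i,j)\|=(1\pm3\alpha)\|z\|_t$. This takes time $\tilde O(\epsilon^{-2})$.

**QueryAll.** Write $d_i=\|q-x_i\|_t$ and start with any index $p$. In time $\tilde O(\epsilon^{-2}(n+d))$, compute
$$\tilde d_i=\|W_t(q-x_p)+y(p,i)\|\qquad(i\in[n]).$$
By Lemma 11, (5) and the triangle inequality,
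$$|\tilde d_i-d_i|\le3\alpha d_i+2\alpha d_p,\qquad\tilde d_p=(1\pm\alpha)d_p.$$

If some $\tilde d_i<\tilde d_p/4$, then $0.85\,d_i<(0.2625+0.1)\,d_p$, so $d_i<d_p/2$. In this case replace $p$ by $i$ and repeat. This happens $O(\log\Phi)$ times.

Otherwise every $i$ satisfies $0.2375\,d_p\le\tilde d_i\le1.15\,d_i+0.1\,d_p$, so $d_p\le9d_i$. Then $|\tilde d_i-d_i|\le21\alpha d_i=\epsilon d_i$, and we return these estimates. ∎

**Remark (General rank-one downdates).** The proof uses $U$ only through (2), Lemma 11 and the range of the distances. It therefore extends to any fixed sequence $A_t=A_{t-1}-u_tu_t^\top\succ0$ whose nonzero distances lie in $[1,\Phi]$, with $\log\Phi$ included in $L$. An example is the inverse of a growing scatter matrix.

Generate each row $w$ of $W$ independently, by drawing $w_0\sim\mathcal N(0,A_0/m)$ and setting $w_t=w_{t-1}-g_tu_t$, where
$$g_t\sim\mathcal N\big(u_t^\top A_{t-1}^{-1}w_{t-1},\ (1-u_t^\top A_{t-1}^{-1}u_t)/m\big).$$
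By Gaussian conditioning, this has the same law as drawing $w_T\sim\mathcal N(0,A_T/m)$ and all $g_t\sim\mathcal N(0,1/m)$ independently, and setting $w_{t-1}=w_t+g_tu_t$. So Lemma 11 holds. Maintaining $A_t^{-1}$ by the Sherman–Morrison formula, we obtain total time $\tilde O(\epsilon^{-4}nd+\epsilon^{-2}(T+d)d^2)$.

## 7 Unrestricted Metrics

In online Boolean matrix-vector multiplication [HKNS15], a matrix $X\in\{0,1\}^{n\times d}$ is given first. Vectors $v\in\{0,1\}^d$ then arrive one at a time, and each Boolean product $Xv$ must be reported before the next vector arrives. The following reduction assumes no conjecture.

**Theorem 15.** Consider a data structure for $n+1$ points, with $k=d+1$ and $\epsilon=1/4$, that is correct on all fixed sequences satisfying $I\preceq A\preceq17d^2I$. Let $t_u$ and $t_q$ be its amortized times for UpdateU and QueryPair. After one call to Initialize, it computes each online product in amortized time $O(d+t_u+nt_q)$.

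*Proof.* Let $x_1,\dots,x_n$ be the rows of $X$ and let $x_{n+1}=0$. Let $U$ be the identity with a zero row appended. Given $v$, insert $2\lceil\sqrt d\rceil v$ into that row, query all pairs $(i,n+1)$, and erase the row again. The inserted row has squared norm at most $16d^2$.

The distance $\|x_i\|_A$ is at most $\sqrt d$ if $\langle x_i,v\rangle=0$, and at least $2\sqrt d$ otherwise. Estimates with $\epsilon=1/4$ distinguish the two cases. ∎

Thus $\tilde O(n+d)$ updates with $\tilde O(1)$ queries for unrestricted metrics would multiply two $N\times N$ Boolean matrices in time $\tilde O(N^2)$, even when the columns of one arrive online. The reduction uses both a polynomially large condition number and alternation between insertion and deletion. Theorems 6 and 10 show that updates are cheap when either feature is absent.

## 8 Conclusion

A change to a Mahalanobis metric need not read the data set. For well-conditioned metrics, polylogarithmically many coordinates per point suffice on average. For monotone metrics, the whole sequence of updates costs about as much as reading the input.

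Our update bounds are amortized, and we have not evaluated the algorithms experimentally. In Theorem 6, UpdateX has a term linear in $n$, which it does not have in [QRS23], and we do not know the best dependence on $\kappa$. We also leave open whether Theorem 10 holds for adaptive deletions and adaptive QueryAll points.

## References

- [Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.
- [BHKOS24] K. Banihashem, M. Hajiaghayi, D. Kowalski, J. Olkowski, M. Springer. Dynamic metric embedding into $\ell_p$ space. arXiv:2406.17210.
- [BLL+21] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. arXiv:2101.05719.
- [BLSS20] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC 2020.
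- [BS80] J. Bentley, J. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. J. Algorithms, 1980.
- [CHW12] K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. J. ACM, 2012.
- [CJJS24] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886.
- [CN20] Y. Cherapanamjeri, J. Nelson. On adaptive distance estimation. NeurIPS 2020.
- [CN22] Y. Cherapanamjeri, J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. arXiv:2203.01599.
- [Coh97] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS, 1997.
- [CSW+23] Y. Cherapanamjeri, S. Silwal, D. Woodruff, F. Zhang, Q. Zhang, S. Zhou. Robust algorithms on adaptive inputs from bounded adversaries. arXiv:2304.07413.
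- [DKJSD07] J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon. Information-theoretic metric learning. ICML 2007.
- [GJK+25] G. Goranci, S. Jiang, P. Kiss, Q. Kong, Y. Qian, E. Szilagyi. Tree embedding in high dimensions: Dynamic and massively parallel. arXiv:2510.22490.
- [GS18] D. Gosset, J. Smolin. A compressed classical description of quantum states. arXiv:1801.05721.
- [HKNS15] M. Henzinger, S. Krinninger, D. Nanongkai, T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. STOC 2015.
- [JKDG08] P. Jain, B. Kulis, I. Dhillon, K. Grauman. Online metric learning and fast similarity search. NIPS 2008.
- [JL84] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics, 1984.
- [JPW23] S. Jiang, B. Peng, O. Weinstein. The complexity of dynamic least-squares regression. arXiv:2201.00228.
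- [MPS22] S. Moretti, P. Pellizzoni, F. Silvestri. Dimensionality reduction on complex vector spaces for Euclidean distance with dynamic weights. arXiv:2212.06605.
- [NN19] S. Narayanan, J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. STOC 2019.
- [QRS23] L. Qin, A. Reddy, Z. Song. Online adaptive Mahalanobis distance estimation. arXiv:2309.01030.
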